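# CYCLING OF THE AUGMENTED LAGRANGIAN AFFINE SCALING METHOD AND A SHARP THRESHOLD FOR ITS PENALTY FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study runs of the Augmented Lagrangian Affine Scaling (ALAS) method of Wang and Zhang with bounded iterates and model Hessians, divergent penalty parameters and vanishing constraint violations. The published theorem for such runs is stated for any accumulation point satisfying a constraint qualification, but its proof covers only a special subsequence. We show that the stronger statement is false for every choice of the parameters, even with one linear constraint. The weaker conclusion that every accumulation point is stationary on its active face has a sharp threshold. Under LICQ, it holds for all problems and all values of the remaining parameters if and only if $\theta_2(1-\eta\bar\beta)\le1$. Here $\theta_2$ is the penalty factor, $\eta$ is the acceptance ratio and $\bar\beta$ is the required fraction of the optimal model decrease. For the parameter values of the original experiments, we construct a polynomial problem in two variables on which ALAS, with exact Lagrangian Hessians and exact subproblem solutions, cycles from an open set of starting points and never meets its stopping test.

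**Key words.** augmented Lagrangian, affine scaling, trust region, accumulation points, cycling, penalty parameter

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction.

This paper concerns the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s. t.}\qquad c(x)=0,\quad x\ge0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth.

Classical safeguarded augmented Lagrangian methods compute an approximately stationary point of the merit function between parameter updates. Every feasible accumulation point of their outer iterates that satisfies the constant positive linear dependence (CPLD) condition is a KKT point [1]. A similar statement about all accumulation points is known for a first-order penalty method [11].

Adaptive augmented Lagrangian methods may update their parameters after every step. Examples are the methods of Wang and Yuan [12] and of Curtis et al. [3, 4]. The stationarity guarantees in [3, 4] for the feasible case concern subsequences.

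The ALAS method of Wang and Zhang [13] extends [12] to (1.1). For runs with divergent penalty parameters and vanishing constraint violations, [13, Theorem 3.13] is stated for an arbitrary accumulation point satisfying CPLD. Its proof, and the discussion before it, concern only limits of a subsequence along which the scaled gradient tends to zero. We ask what is true of the other accumulation points.

Counterexamples have settled such questions for other methods. Chamberlain [2] gave cycles for variable metric methods for constrained problems, and failures of interior methods appear in [7, 10]. Tao [9] recently constructed nonconvergent splitting sequences whose cluster points are all stationary. The closest precedent is the example of Yuan [14], in which an unconstrained trust region method that accepts any decrease has nonstationary accumulation points. ALAS uses a positive acceptance ratio, and every step in our examples passes that test. Realizing a prescribed cycle by a polynomial is an idea used by Dai [5] and Mascarenhas [8].

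We prove three results about runs of the above kind with bounded iterates and model Hessians.

Firstly, for all parameter values, the scaling can freeze a variable that should leave its bound. This produces a non-KKT accumulation point although the linear independence constraint qualification (LICQ) holds at every feasible point.

Secondly, if $\theta_2(1-\eta\bar\beta)\le1$, a wrong sign of a bound multiplier is the only possible defect of an accumulation point satisfying LICQ. For this result we require that $c$ be analytic or that LICQ hold at all accumulation points.

Thirdly, this threshold is sharp. Beyond it, for suitable values of the other parameters, ALAS can approach an arbitrarily long cycle in the open orthant that contains only one KKT point.

The threshold has a simple meaning. ALAS decides to raise the penalty from data at $x_k$, but raises it at $x_{k+1}$. A step can exchange a decrease of $f$ for an equal amount of penalty, which is then multiplied by $\theta_2$. The acceptance test allows a fraction $1-\eta\bar\beta$ of the penalty to be exchanged back for an increase of $f$.

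Section 2 recalls the method. The three results are proved in Sections 3, 4 and 5, and Section 6 concludes.

**Notation.** We write $g=\nabla f$, and $A$ is the Jacobian of $c$. A subscript $k$ denotes evaluation at $x_k$. The norm is Euclidean, and $(\cdot)^+$ is the positive part.

## 2. The ALAS method.

**2.1. Algorithm description.** Put

$$\ell(x,\lambda)=f(x)-\lambda^Tc(x),\qquad \mathcal L(x;\lambda,\sigma)=\ell(x,\lambda)+\tfrac\sigma2\|c(x)\|^2,\qquad \bar g_k=\nabla_x\mathcal L(x_k;\lambda_k,\sigma_k).$$

The diagonal matrix $D_k$ has $i$-th entry $\sqrt{x_{ki}}$ if $\bar g_{ki}>0$, and $1$ otherwise. The model and the set of admissible steps are

$$q_k(s)=(g_k-A_k^T\lambda_k)^Ts+\tfrac12s^TB_ks+\tfrac{\sigma_k}2\|c_k+A_ks\|^2,$$

$$\mathcal T_k=\{D_kd:\ \|d\|\le\Delta_k,\ x_k+D_kd\ge0\}.$$

The parameters satisfy $\theta_1,\theta_2>1$, $0<\eta<\eta_1<1/2$, $0<\beta<1$, $0<\bar\beta\le1$, $\delta,R,\sigma_0>0$, $0<\Delta_0\le\Delta_{\max}$ and $\lambda_{\min}<0<\lambda_{\max}$. We include $\bar\beta=1$ to describe exact solutions, which are admissible for every $\bar\beta$.

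Multiplier estimates are based on

$$\psi_k(\lambda)=\|(x_k-g_k+A_k^T\lambda)^+-x_k\|^2=\sum_i\min\{x_{ki},[g_k-A_k^T\lambda]_i\}^2 .$$

Initially $R_0=\max\{\|c_0\|,R\}$, and $\lambda_0$ is a minimizer of $\psi_0$ projected onto $[\lambda_{\min},\lambda_{\max}]$.

**Algorithm 1 (iteration $k$ of ALAS [13]).**

**Step 1.** Stop if $c_k=0$ and $D_k\bar g_k=0$. Otherwise, while $D_k\bar g_k=0$, multiply $\sigma_k$ by $\theta_1$ and recompute $\bar g_k$ and $D_k$.

**Step 2.** Find $s_k\in\mathcal T_k$ with
$$\mathrm{Pred}_k:=q_k(0)-q_k(s_k)\ge\bar\beta\max_{s\in\mathcal T_k}[q_k(0)-q_k(s)].\tag{2.1}$$

**Step 3.** Let $\mathrm{Ared}_k=\mathcal L(x_k;\lambda_k,\sigma_k)-\mathcal L(x_k+s_k;\lambda_k,\sigma_k)$ and $\rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k$. If $\rho_k<\eta$, reduce the radius and end the iteration. Otherwise set $x_{k+1}=x_k+s_k$.

**Step 4.** If $\|c_{k+1}\|\le R_k$, set $R_{k+1}=\beta R_k$. In that case, obtain $\lambda_{k+1}$ by projecting onto $[\lambda_{\min},\lambda_{\max}]$ either a minimizer of $\psi_{k+1}$ or the vector $\lambda_k-\sigma_kc_{k+1}$.

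**Step 5.** Set $\sigma_{k+1}=\theta_2\sigma_k$ if
$$\mathrm{Pred}_k<\frac{\delta}{\sigma_k}\min\{\Delta_k\|c_k\|,\|c_k\|^2\}.\tag{2.2}$$
Update the model Hessian and the radius.

Quantities that are not updated keep their values, and $\sigma_k$ denotes the value after Step 1. About the radius we need only that $\Delta_k\le\Delta_{\max}$, and that $\Delta_{k+1}\ge\Delta_k$ when $\rho_k\ge\eta_1$. By *exact Hessians* we mean $B_k=\nabla^2_{xx}\ell(x_k,\lambda_k)$. All our results hold for both rules in Step 4.

**2.2. Assumptions.** We consider the setting of [13, Theorem 3.13].

**AS.1** *$f$ and $c$ have locally Lipschitz first derivatives.*

**AS.2** *The sequences $\{x_k\}$ and $\{B_k\}$ remain bounded.*

**AS.3** *The run is infinite, $\sigma_k\to\infty$ and $c_k\to0$.*

Under AS.2 all trial points lie in a bounded set, so it is immaterial whether the Lipschitz condition is local or global.

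DEFINITION 2.1. *Let $x^*$ be feasible and $\mathcal I_*=\{i:x_i^*>0\}$. We call $x^*$ face-stationary if there is a $\lambda$ such that $[g(x^*)-A(x^*)^T\lambda]_i=0$ for all $i\in\mathcal I_*$.*

The KKT conditions require in addition that the other components be nonnegative. The two notions therefore coincide when $x^*>0$. LICQ means that the columns of $A(x^*)$ indexed by $\mathcal I_*$ have rank $m$, and it implies CPLD.

Lemma 3.9 and the proof of Theorem 3.13 in [13] establish the following: *under AS.1–AS.3, if CPLD holds at all accumulation points, then at least one of them is a KKT point.*

## 3. Cycling at an active bound.

Just after a penalty increase, the implicit multiplier estimate $\lambda_k-\sigma_kc_k$ is inaccurate, so a component of $\bar g_k$ can have the wrong sign. Our first example makes this happen at every second iteration.

THEOREM 3.1. *For every choice of the parameters there is a problem (1.1) with $n=4$, one linear constraint and a polynomial objective of degree at most six, with the following properties. LICQ holds at every feasible point. From a suitable starting point, ALAS with exact Hessians and exact subproblem solutions satisfies AS.1–AS.3 and has exactly two accumulation points, one of which is not a KKT point.*

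*Proof.* Write $\theta=\theta_2$, $h=\min\{1,\Delta_0\}/4$ and $\kappa=\sigma_0h/\theta$. Fix $r\in(0,1/4]$ with $r^2\theta^3\le1$. Let $p$ be the even polynomial of degree at most four with

$$p(h)=1,\qquad p'(h)=-\frac r{2h},\qquad p''(h)=\frac{r(1+2r)}{4h^2}.$$

Let $\nu$ be the affine function with $\nu(-h)=0$ and $\nu(h)=-(1+\theta)\kappa/2$. In the coordinates $x=(u+2,w+2,y+2,z)$, define

$$c=y-z,\qquad f=\lambda_{\max}c+\kappa y+\nu(u)z+w^2p(u).$$

At a feasible point $x_3\ge2$, so LICQ holds.

Consider an iterate with $u_k=\pm h$, $0<|w_k|\le h$, $z_k=0$ and $\lambda_k=\lambda_{\max}$. Call it *balanced* if $\sigma_ky_k=-\kappa$, and *unbalanced* if $\sigma_ky_k=-\theta\kappa$. In both cases $|y_k|\le h$. The last component of $\bar g_k$ is $\nu(u_k)-\sigma_ky_k$. It is positive unless the iterate is balanced and $u_k=h$, a case which will not occur. Hence $z$ is frozen, and the subproblem separates into a $y$-part and a $(u,w)$-part.

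The model is exact in $y$ and gives $y_{k+1}=-\kappa/\sigma_k$. The corresponding decrease is $0$ at a balanced iterate and $(\theta-1)^2\kappa^2/(2\sigma_k)$ at an unbalanced one.

The Hessian of $w^2p(u)$ at $(\pm h,w)$ has positive diagonal and determinant $rw^2/(2h^2)>0$. Substitution in the Newton equations shows that the minimizer of the model is

$$(u_{k+1},w_{k+1})=(-u_k,-rw_k).$$

The predicted and actual decreases of this part are $(1+r/2)w_k^2$ and $(1-r^2)w_k^2$. Thus $\rho_k>1/2$, and the radius never decreases. The full step has length less than $4h\le\Delta_0$, and the first three entries of $D_k$ are at least $1$. This step is therefore the unique solution of the subproblem. Step 1 has no effect, because $w_k\ne0$.

The multiplier remains $\lambda_{\max}$. Indeed, $\lambda_k-\sigma_kc_{k+1}=\lambda_{\max}+\kappa$, while

$$\psi_k(\lambda_{\max}+\mu)=\text{const}+\min\{y_k+2,\kappa-\mu\}^2+\min\{0,\nu(u_k)+\mu\}^2$$

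is larger at every $\mu\le0$ than at $\mu=\kappa$. Both estimates are therefore projected to $\lambda_{\max}$. The second observation also gives $\lambda_0=\lambda_{\max}$.

Put $\gamma_k=(1+r/2)w_k^2\sigma_k^3/\kappa^2$. This sequence is nonincreasing, since $r^2\theta^3\le1$. The test (2.2) reads

$$\gamma_k<\delta\quad\text{(balanced)},\qquad \gamma_k+\tfrac12(\theta-1)^2\sigma_k^2<\delta\theta^2\quad\text{(unbalanced)}.$$

Let $j\ge0$ be the least integer with $\frac12(\theta-1)^2\theta^{2j}\sigma_0^2\ge\delta\theta^2$. For small $w_0>0$, the test holds at every balanced iterate, and at an unbalanced iterate exactly when $\sigma_k<\theta^j\sigma_0$. The next iterate is unbalanced if the test holds and balanced otherwise.

Start unbalanced with $u_0=(-1)^jh$. The iterates $0,\dots,j$ are then unbalanced, and $u_j=h$. From then on, unbalanced iterates with $u=h$ alternate with balanced iterates with $u=-h$. Hence $\sigma_k\to\infty$, and the accumulation points are $(u,w,y,z)=(\pm h,0,0,0)$.

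At $u=h$ the equality multiplier must be $\lambda_{\max}+\kappa$. The multiplier of $z\ge0$ is then $\nu(h)+\kappa=(1-\theta)\kappa/2<0$, so this point is not a KKT point. □

REMARK 3.2. *In this example the equality multiplier lies outside the safeguarding interval, which the hypotheses of [13, Theorem 3.13] permit. In Section 5 the safeguards will never be active.*

## 4. Convergence with slowly increasing penalty parameters.

Both accumulation points above are face-stationary. We now show that a small penalty factor guarantees this property under one further assumption.

**AS.4** *Either $c$ is real analytic, or LICQ holds at every accumulation point.*

Write $e_k=\|c_k\|$ and $E_k=\sigma_ke_k^2/2$. We first show that freezing variables cannot prevent the model from removing almost all of $E_k$.

We use three standard facts about globally subanalytic sets and functions [6]:

- They include analytic functions restricted to compact boxes, and they are closed under first-order definitions.
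- A point in the closure of such a set is the endpoint of an arc in the set that is analytic at the endpoint.
- A function of this class which tends to $0$ as $r\downarrow0$ is $O(r^\alpha)$ for some $\alpha>0$.

The argument along arcs below is the usual one for inequalities of Łojasiewicz type.

LEMMA 4.1. *Under AS.1–AS.4 there are $C>0$ and $\alpha\in(0,1]$ such that, for all large $k$, some $p_k=D_kd_k$ satisfies*

$$x_k+p_k\ge0,\qquad\|d_k\|\le Ce_k^\alpha,\qquad\|c_k+A_kp_k\|\le Ce_k^{1+\alpha}.\tag{4.1}$$

*Proof.* Suppose first that LICQ holds at all accumulation points. Near such a point $x^*$, take the least-norm solution of $c_k+A_kp=0$ supported on $\mathcal I_*$. It is $O(e_k)$, and the entries of $x_k$ and $D_k$ indexed by $\mathcal I_*$ are bounded away from zero. A finite cover of the set of accumulation points gives (4.1) with $\alpha=1$.

Now let $c$ be analytic, and let $\Omega\subset\mathbb R^n_+$ be a compact box containing the iterates. For $x\in\Omega$ with $c(x)\neq0$, put $X=\operatorname{diag}(x)$ and

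$$G(x)=\min\Big\{\|d\|+\frac{\|c(x)+A(x)X^{1/2}d\|}{\|c(x)\|}:\ x+X^{1/2}d\ge0\Big\}\le1.$$

Let $\Gamma(r)$ be the supremum of $G$ over $0<\|c(x)\|\le r$, with $\sup\emptyset=0$. Both $G$ and $\Gamma$ are globally subanalytic. We claim that $\Gamma(r)\to0$ as $r\downarrow0$.

If not, there is an analytic arc $x(\tau)$ in $\Omega$ with $c(x(0))=0$, along which $c\ne0$ and $G$ is bounded away from zero for $\tau>0$. Let $c(x(\tau))$ vanish to order $j\ge1$ at $\tau=0$. The vector $p=-\tau x'(\tau)/j$ satisfies $c+Ap=O(\tau^{j+1})$.

Whenever $x_i(\tau)$ vanishes to order at least $j$, or identically, replace $p_i$ by $-x_i$. This changes $p$ by $O(\tau^{j+1})$. Each remaining $x_i$ vanishes to some order $j_i$ with $0\le j_i<j$, and $p_i=-(j_i/j+o(1))x_i$. Hence $x+p\ge0$ for small $\tau$, and $p=X^{1/2}d$ with $d\to0$. It follows that $G(x(\tau))\to0$, a contradiction.

Therefore $G(x)=O(\|c(x)\|^\alpha)$ for some $\alpha\in(0,1]$. At $x_k$, any vector $X^{1/2}d$ equals $D_kd'$ with $|d'_i|\le\max\{1,\sqrt{x_{ki}}\}|d_i|$. This proves (4.1) when $e_k>0$. When $e_k=0$, take $p_k=0$. □

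Define
$$\tau_k=\min\{1,\Delta_k/(2Ce_k^\alpha)\},\qquad b_k=\sigma_k^{-\alpha/2},$$
with $\tau_k=1$ if $e_k=0$. The step $\tau_kp_k$ is admissible and uses at most half of the radius.

LEMMA 4.2. *Under AS.1–AS.4 there is a $K>0$ such that, for all large $k$:*

(i) $q_k(0)-q_k(\tau_kp_k)\ge\tau_k(E_k-Kb_k)$;

(ii) *$E_k\le Kb_k$ if the penalty parameter is increased in iteration $k$;*

(iii) *$|\ell(x_k+s_k,\lambda_k)-\ell(x_k,\lambda_k)|\le K\tau_kb_k$ if $\tau_k<1$.*

*Proof.* Convexity of the squared norm and (4.1) give, for a constant $C_1$,

$$q_k(0)-q_k(\tau_kp_k)\ge\tau_k\,[E_k-C_1(1+E_k)e_k^\alpha].\tag{4.2}$$

For large $k$ we have $\tau_k\ge\min\{1,\Delta_k\}$, and the right side of (2.2) is at most $\delta\min\{1,\Delta_k\}/\sigma_k$. By (2.1) and (4.2), the test (2.2) therefore implies

$$E_k=O(e_k^\alpha+\sigma_k^{-1}).\tag{4.3}$$

If Step 1 increases the penalty parameter, then $x_k$ is a KKT point of $\mathcal L(\cdot;\lambda_k,\sigma_k/\theta_1)$ on the orthant. The derivative of this function along $p_k$ is nonnegative. Thus $(\sigma_k/\theta_1)e_k^2(1-Ce_k^\alpha)=O(e_k^\alpha)$, and (4.3) holds again.

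We next show that $\{E_k\}$ is bounded. The values of $\ell$ are bounded. Each multiplier update changes $\ell$ by $O(R_k)$, and these changes have a finite sum. By (4.3), $\mathcal L$ is uniformly bounded just after an increase in Step 1. The same holds just after an increase in Step 5, because the accepted step does not increase $\mathcal L$ and the penalty term is then multiplied by $\theta_2$. Between increases, $\mathcal L$ can grow only through multiplier updates. Hence $\{E_k\}$ is bounded.

It follows that $e_k^\alpha=O(b_k)$, so (i) and (ii) follow from (4.2) and (4.3). If $\tau_k<1$, then $\|s_k\|=O(\Delta_k)=O(\tau_ke_k^\alpha)$, which gives (iii). □

THEOREM 4.3. *Assume AS.1–AS.4 and*

$$\theta_2(1-\eta\bar\beta)\le1.\tag{4.4}$$

*Let $x^*$ be an accumulation point near which the columns of $A(x)$ indexed by $\mathcal I_*$ have constant rank, as they do under LICQ. Then $x^*$ is face-stationary. If (4.4) is strict, then $\{f_k\}$ converges.*

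*Proof.* Put $\zeta=\eta\bar\beta$ and $\omega=1-\zeta>1/2$. Suppose that $x^*$ is not face-stationary.

*Step 1: decrease near $x^*$.* By the rank assumption, the orthogonal projector onto the space of vectors in $\ker A(x)$ supported on $\mathcal I_*$ is continuous near $x^*$. Hence there are a ball $U$ about $x^*$ and a $\kappa_0>0$ with the following property. For $x_k\in U$, some unit vector $v_k$ supported on $\mathcal I_*$ satisfies $A_kv_k=0$ and $g_k^Tv_k\le-\kappa_0$. We take $U$ so small that the coordinates in $\mathcal I_*$ are bounded away from zero on it.

Fix a sufficiently small $\kappa_1>0$. For large $k$ with $x_k\in U$, adding $\kappa_1\Delta_kv_k$ to either $0$ or $\tau_kp_k$ keeps the step admissible. Since $p_k\to0$ and $\Delta_k\le\Delta_{\max}$, it also lowers $q_k$ by at least $\kappa_0\kappa_1\Delta_k/2$.

Let $\chi_k=1$ if $x_k\in U$, and $\chi_k=0$ otherwise. By (2.1) and Lemma 4.2(i), there is a $\kappa>0$ such that all late accepted steps satisfy

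$$\mathrm{Ared}_k\ge\zeta\tau_k(E_k-Kb_k)^++\kappa\chi_k\Delta_k.\tag{4.5}$$

*Step 2: a discounted merit function.* With $E=\sigma\|c(x)\|^2/2$, define

$$V(x,\lambda,\sigma)=\ell(x,\lambda)+\min\{E,\ \omega E+3\zeta K\sigma^{-\alpha/2}\}.$$

The first entry attains the minimum exactly when $E\le3K\sigma^{-\alpha/2}$. For an accepted step, let primes denote values at $(x_{k+1},\lambda_k,\sigma_k)$. We claim that

$$V'\le V_k-\tfrac12\kappa\chi_k\Delta_k.\tag{4.6}$$

**Case I.** If $E_k\le3Kb_k$, then $V'\le\mathcal L'=V_k-\mathrm{Ared}_k$.

**Case II.** If $E_k>3Kb_k$ and $\tau_k=1$, then (4.5) gives
$$V'\le\mathcal L'\le\ell_k+\omega E_k+\zeta Kb_k-\kappa\chi_k\Delta_k\le V_k-\kappa\chi_k\Delta_k.$$

**Case III.** If $E_k>3Kb_k$ and $\tau_k<1$, then (4.5) and Lemma 4.2(iii) give
$$V'-V_k\le\zeta(\ell'-\ell_k)-\omega\,\mathrm{Ared}_k\le\zeta\tau_kKb_k(1-2\omega)-\omega\kappa\chi_k\Delta_k.$$

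This proves (4.6).

*Step 3: parameter updates.* If Step 5 of the algorithm increases the penalty parameter, then Case I applies by Lemma 4.2(ii). Consequently,

$$\begin{aligned}V(x_{k+1},\lambda_k,\theta_2\sigma_k)&\le\ell'+\omega\theta_2E'+3\zeta Kb_k\\&=V_k-\mathrm{Ared}_k-(1-\omega\theta_2)E'+3\zeta Kb_k.\end{aligned}\tag{4.7}$$

An increase in Step 1 of the algorithm raises $V$ by at most $E_k\le Kb_k$. The numbers $b_k$ decrease geometrically along each kind of increase, so these errors are summable. The changes caused by multiplier updates are summable too.

Since $V_k$ is bounded below, (4.4), (4.6) and (4.7) show that $V_k$ converges. They also show that the sum of $\Delta_k$ over accepted steps with $x_k\in U$ is finite.

*Step 4: conclusion.* The accepted steps starting in $U$ have finite total length. As $x^*$ is an accumulation point, this forces $x_k\to x^*$.

For large $k$, $\mathrm{Pred}_k/\Delta_k$ is then bounded away from zero, so (2.2) fails. Also $\nabla_x\mathcal L(x_k;\lambda_k,\sigma)^Tv_k=g_k^Tv_k\ne0$ for every $\sigma$, and $v_k$ is supported on positive coordinates of $x_k$. So the loop in Step 1 of the algorithm is not entered. Thus $\sigma_k$ is eventually constant, contrary to AS.3.

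For the last assertion, use (4.5)–(4.7) with $\chi_k\equiv0$, which requires no assumption on $x^*$. If $\omega\theta_2<1$, the terms $E'$ in (4.7) have a finite sum. All increases of $\mathcal L_k=\mathcal L(x_k;\lambda_k,\sigma_k)$ are then summable, so $\mathcal L_k$ converges. Hence $\mathcal L_k-V_k=\zeta(E_k-3Kb_k)^+$ converges, and its limit is zero by Lemma 4.2(ii). Therefore $E_k\to0$, and $f_k=\mathcal L_k-E_k+\lambda_k^Tc_k$ converges. □

COROLLARY 4.4. *Assume AS.1–AS.3, LICQ at all accumulation points and strict inequality in (4.4). If distinct face-stationary points have distinct objective values, then $\{x_k\}$ converges to a KKT point.*

*Proof.* By Theorem 4.3 there is only one accumulation point. The result of [13] recalled in Section 2.2 shows that it is a KKT point. □

REMARK 4.5. *Suppose that ALAS is changed to discard the step, and skip Step 4, whenever Step 5 would raise the penalty parameter. That increase then raises $V$ and $\mathcal L$ by at most $\theta_2Kb_k$. This bound replaces (4.7), so both conclusions of Theorem 4.3 hold for the modified method with every $\theta_2>1$.*

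## 5. Cycling with rapidly increasing penalty parameters.

Throughout this section we write $\theta=\theta_2$ and assume

$$\theta(1-\eta_1\bar\beta)>1,\qquad 2\delta\le\bar\beta\sigma_0^2.\tag{5.1}$$

**5.1. The problem.** Choose a number $E_*$ with $(1-\eta_1\bar\beta)^{-1}<E_*<\theta$, and put $Q=(1-\bar\beta)E_*$. Choose any integer $J$ with $\beta^J\le1/\theta$, and put $N=J+3$. Then choose an integer $M\ge12$ with $\theta^{-M/2}\le\beta^J$. Finally, fix $\varepsilon>0$ so small that

$$E_*+\varepsilon<\theta,\qquad\varepsilon\theta<\tfrac14,\qquad E_*-1-(N+2)\varepsilon>\eta_1(\bar\beta E_*+2\varepsilon).\tag{5.2}$$

In the plane with coordinates $z=(u,y)$, define the nodes

$$Z_j=(j,0)\quad(-2\le j\le1),\qquad Z_j=(j,1)\quad(2\le j\le N).$$

The successor of $j$ is $j'=j+1$, except that $N'=-2$. Put $d_j=j'-j$, and write $\xi=u-j$ near $Z_j$.

Let $h_0(u)=u^2$. For $j\ne0$, let $h_j$ be the affine function whose graph passes through $Z_j$ and $Z_{j'}$. Put

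$$\phi_j(\xi)=-\frac{\xi}{d_j}+\frac{\xi^2}{2d_j^2}-\frac{m_j\xi^3}{6d_j^3},\qquad m_{-2}=-\frac1{2\varepsilon\sqrt\theta},\quad m_1=\varepsilon,\quad m_2=\dots=m_N=1.$$

The local objectives are

$$\begin{aligned}
F_{-2}&=2\varepsilon+y+\varepsilon\phi_{-2}(\xi),\\
F_{-1}&=\varepsilon+y+\varepsilon\big(\tfrac12(u^2-1)-\tfrac13y^4u^3\big),\\
F_0&=y+y^4u^2,\\
F_1&=-1+\varepsilon\phi_1(\xi)+Q\xi^2,\\
F_j&=(N+3-j)\varepsilon+\varepsilon\phi_j(\xi)\qquad(2\le j\le N).
\end{aligned}$$

By Hermite interpolation there are polynomials $F(u,y)$ and $h(u)$ such that, at every node,

$$F-F_j=O(\|z-Z_j\|^{M+4}),\qquad h-h_j=O(|u-j|^{M+4}).\tag{5.3}$$

Adding a high power of $\prod_j\|z-Z_j\|^2$ makes $F$ coercive and preserves (5.3). Let $H(z)=y-h(u)$.

Consider minimizing $F$ subject to $H=0$. All nodes are feasible. For $j\neq0$, the derivative of $F(u,h(u))$ at $u=j$ is $-\varepsilon/d_j\ne0$, so $Z_j$ is not a KKT point. Near $0$ we have $F(u,h(u))=u^2+O(u^3)$. Thus $Z_0$ is a local minimizer satisfying the second-order sufficient condition.

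ALAS will be applied to the rescaled problem

$$f(x)=\varphi F(z),\qquad c(x)=\gamma H(z),\qquad x=(T,T)+\varrho z,\tag{5.4}$$

where $\gamma=2R/t_0^2$ and $\varphi=\gamma^2\sigma_0t_0^2$. We will choose $t_0\le1$ small, then $\varrho\le1$ small, and then $T$ large. Introduce the normalized quantities

$$t^2=t_0^2\,\sigma_0/\sigma_k,\qquad\mu=\lambda_k/(2R\sigma_0),\qquad r=R_k/\gamma.$$

Then $\mathcal L/\varphi=F-\mu H+E$, where $E=H^2/(2t^2)$.

From now on, reductions are divided by $\varphi$. The multiplier is updated when $|H|\le r$ at the new point, and (2.2) becomes

$$\mathrm{Pred}<\frac{2\delta}{\sigma_k^2}\,E\,\min\Big\{1,\frac{\Delta_k}{\gamma|H|}\Big\}.\tag{5.5}$$

**5.2. Single steps.** Let $s$ be the unconstrained minimizer of the normalized model with exact Hessian $B=\nabla^2F-\mu\nabla^2H$. Near $Z_1$ only, delete the term $Q(u-1)^2$ from $F$ when forming this model. This deletion changes nothing if $\bar\beta=1$.

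Write $z+s=(u',y')$, and let $P$ be the decrease of the model just described. The constants in $O(\cdot)$ below do not depend on $t_0$ or on the iteration.

LEMMA 5.1. *Let $z=Z_j+O(t)$ and $|\mu|\le t^M$, with $t$ small. In each of the following cases the model is strictly convex.*

(i) *If $j\notin\{-1,0\}$, then $u'=j'+m_j\xi+O(t^2)$ and $P=E+\varepsilon/2+O(t)$. Moreover, $y'=h_j(u')+O(t^M)$ for $j\ne-2$, and $y'=-t^2+O(t^M)$ for $j=-2$.*

(ii) *If $j=-1$ and $y=-t^2+O(t^M)$, then $u'=-t^8u^2+O(t^{12})$, $y'=-t^2+O(t^6)$ and $P=E+\varepsilon/2+O(t)$.*

(iii) *If $j=0$, $u=-t^8w$ with $w=O(1)$, and $y=-t^2+O(t^6)$, then $u'=w+O(t^4)$, $y'=-t^2+O(t^6)$ and $P=t^8w^2+O(t^{10})$.*

*Proof.* The stationarity equations of the model can be written as

$$Bs+\pi\nabla H=-(\nabla F-\mu\nabla H),\qquad\nabla H^Ts-t^2\pi=-H.\tag{5.6}$$

For $j\ne0$, the matrix $B$ tends to $\operatorname{diag}(\varepsilon d_j^{-2},0)$ as $t\to0$, and $\partial_yH=1$. So the model is strictly convex for small $t$, and the matrix of (5.6) has a bounded inverse. By (5.3), replacing $(F,h,\mu)$ by $(F_j,h_j,0)$ changes $(s,\pi)$ by $O(t^M)$. It also changes

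$$P-E=-\tfrac12t^2\pi^2-(\nabla F-\mu\nabla H)^Ts-\tfrac12s^TBs$$

by $O(t^M)$. We make this replacement in (i) and (ii).

(i) The model separates in the coordinates $u$ and $y-h_j(u)$. The second coordinate is sent to $-t^2$ if $j=-2$, and to $0$ otherwise. The first takes a Newton step for $\phi_j$, and

$$\xi-\frac{\phi_j'(\xi)}{\phi_j''(\xi)}=d_j+m_j\xi+O(\xi^2),\qquad\frac{\phi_j'(\xi)^2}{2\phi_j''(\xi)}=\frac12+O(\xi).$$

(ii) Here $\partial_yF=1+O(t^6)$, $B_{uy}=O(t^6)$ and $B_{yy}=O(t^4)$. Since $s$ is bounded, the $y$-equation gives $y'=-t^2+O(t^6)$. Hence $s_y=O(t^6)$. The $u$-equation is then

$$(1-2y^4u)s_u=-(u-y^4u^2)+O(t^{12}).$$

Equivalently, $(1-2y^4u)u'=-y^4u^2+O(t^{12})$. This gives the formula for $u'$. Since $s=(1,0)+O(t)$, it also gives the formula for $P$.

(iii) We use the true data. Now $\|z\|=O(t^2)$ and $t^{-2}H=-1+O(t^4)$. By (5.3) and $M\ge12$, the gradient and Hessian of the model are

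$$\bar g=\begin{pmatrix}-2t^8w+O(t^{12})\\O(t^4)\end{pmatrix},\qquad W=\begin{pmatrix}2t^8+O(t^{12})&O(t^6)\\O(t^6)&t^{-2}+O(1)\end{pmatrix}.$$

The Schur complement of the last entry of $W$ is $2t^8+O(t^{12})>0$. Elimination gives $s_u=w+O(t^4)$ and $s_y=O(t^6)$. Finally, $P=-\bar g^Ts/2=t^8w^2+O(t^{10})$. □

**5.3. The cycle.** We now join these steps together.

THEOREM 5.2. *Assume (5.1). For suitable $t_0$, $\varrho$ and $T$, the polynomial problem (5.4) has a coercive objective and satisfies LICQ at every feasible point. From every point of a nonempty open set there is a run of ALAS with exact Hessians that satisfies AS.1–AS.3 and has the following properties.*

(a) *Every step is accepted, and neither the bounds nor the multiplier safeguards are ever active. If $\bar\beta=1$, every step is the unique solution of its subproblem.*

(b) *There are exactly $N+3$ accumulation points, all in the open orthant. One is a local minimizer satisfying the second-order sufficient condition. None of the others is face-stationary, and $\{f_k\}$ does not converge.*

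(c) *For every $k$, $\|(x_k-g_k+A_k^T\lambda_k)^+-x_k\|_\infty\ge1$.*

*Proof.* We first use the steps of Section 5.2 and replace minimizers of $\psi_k$ by ordinary least-squares multipliers. Step 5 below justifies both choices.

The run consists of rounds, each visiting the nodes in the order
$$2,\ 3,\ \dots,\ N,\ -2,\ -1,\ 0,\ 1.$$
We prove by induction that round $i\ge0$ starts with $t=\theta^{-i/2}t_0$, $r=\beta^{Ji}t_0^2/2$, a radius of at least $\Delta_0$, and

$$u=2+\varepsilon at,\quad|y-1|\le t,\quad|\mu|\le t^M,\qquad a>0,\quad E_*\le\tfrac12a^2\le E_*+\varepsilon.\tag{5.7}$$

The starting points are those with $|H|<t_0^2/2$, $a>0$ and $\frac12a^2\in(E_*+\varepsilon/3,E_*+2\varepsilon/3)$. They form a nonempty open set, and they give $r=t_0^2/2$. Since $\nabla F_2$ is orthogonal to $\nabla(y-h_2)$, the initial least-squares multiplier is $O(t_0^{M+3})$. Thus (5.7) holds for $i=0$.

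*Step 1: positions.* Put $\tilde t=t/\sqrt\theta$. We follow one round, with $t$ replaced by $\tilde t$ after the step from node $0$. Steps 2–4 confirm, iteration by iteration, that ALAS makes exactly this change and preserves the bound on $\mu$. Lemma 5.1 gives the following values on arrival.

| Node | $\xi$ | $H$ |
|---|---|---|
| $3,\dots,N-1$ | $\varepsilon at+O(t^2)$ | $O(t^M)$ |
| $N$ | $\varepsilon at+O(t^2)$ | $-\varepsilon at/(N+2)+O(t^2)$ |
| $-2$ | $\varepsilon at+O(t^2)$ | $\varepsilon at/(N+2)+O(t^2)$ |
| $-1$ | $-a\tilde t/2+O(t^2)$ | $-t^2+O(t^M)$ |
| $0$ | $-t^8(1+a\tilde t+O(t^2))$ | $-t^2+O(t^6)$ |
| $1$ | $a\tilde t+O(t^2)$ | $-a\tilde t+O(t^2)$ |
| $2$ | $\varepsilon a\tilde t+O(t^2)$ | $\varepsilon a\tilde t+O(t^2)$ |

Thus $a$ changes by $O(t)$ in one round, and by $O(t_0)$ over all rounds. For small $t_0$ it stays in the range required by (5.7). By (5.2), $\varepsilon a<1/2$, so $|y-1|\le\tilde t$ on return to node $2$.

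*Step 2: multipliers.* During the first $J$ steps of the round we have $r\ge\beta^{J(i+1)}t_0^2/2$, whereas $t^M\le\beta^{Ji}t_0^M$. For small $t_0$, an update therefore occurs at each of the $J$ nodes $3,\dots,N-1$. At all other nodes $|H|>t^2/2\ge r$, so no update occurs.

At an update, the least-squares estimate is $O(t^{M+3})$, by the orthogonality already used at node $2$. For the other rule, the $y$-equation in (5.6) gives $\pi=\mu+O(t^{M+2})$, and (5.3) gives $H(z+s)=t^2\pi+O(t^{M+3})$. The estimate $\mu-t^{-2}H(z+s)$ is therefore $O(t^{M+1})$.

In both cases the new multiplier satisfies $|\mu|\le\tilde t^M$ for small $t_0$. Also $|\lambda_k|\le2R\sigma_0t_0^M$, so the safeguards are inactive.

*Step 3: acceptance.* At a node other than $0$ and $1$, the value of $F$ drops by $\varepsilon+O(t)$. The penalty term at the new point is at most $\varepsilon^2\theta+O(t)$. By (5.2), for small $t$,

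$$\mathrm{Ared}\ge E+\tfrac34\varepsilon+O(t)\ge E+\tfrac12\varepsilon+O(t)=\mathrm{Pred}.$$

At node $0$ we have $0<\mathrm{Pred}=O(t^8)$, while

$$\mathrm{Ared}=1-\frac{a^2}{2\theta}+O(t)$$

is bounded below by a positive constant.

At node $1$ the penalty parameter has been increased, so $E=a^2/2+O(t)$. Restoring the term $Q(u-1)^2$ to the model gives

$$\mathrm{Pred}=P-Q\big((\xi+s_u)^2-\xi^2\big)=\tfrac12a^2+\tfrac12\varepsilon-(1-\bar\beta)E_*+O(t).\tag{5.8}$$

No step decreases the restored model by more than $P+Q\xi^2$. If $\bar\beta=1$, our step is optimal. If $\bar\beta<1$, then $(1-\bar\beta)P-Q\ge(1-\bar\beta)\varepsilon/2+O(t)$, so (2.1) holds for small $t$. Moreover,

$$\mathrm{Ared}=\tfrac12a^2-1-(N+1)\varepsilon-\tfrac12\varepsilon^2a^2+O(t)\ge E_*-1-(N+2)\varepsilon,$$

and $\mathrm{Pred}\le\bar\beta E_*+2\varepsilon$. By (5.2), $\rho_k>\eta_1$ here as well. Hence every step is accepted, and the radius never decreases.

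*Step 4: the penalty test.* By (5.1), the right side of (5.5) is at most $\bar\beta E$. At every node other than $0$, Lemma 5.1 and (5.8) give $\mathrm{Pred}\ge\bar\beta E+\varepsilon/2+O(t)$. The test therefore fails there.

At node $0$ we have $\sigma_k\le\sigma_0/t^2$, $E\ge t^2/4$ and $\gamma|H|\le3R$. The right side of (5.5) is thus at least a fixed positive multiple of $t^6$. Since $\mathrm{Pred}=O(t^8)$, the test holds. This completes the induction.

*Step 5: bounds and trust region.* The normalized iterates lie in a bounded set. Choose $\varrho$ so that all steps in $x$ are shorter than $\Delta_0$. Then choose $T$ so that every coordinate of every $x_k$ exceeds $1+\|g_k\|+\|g_k-A_k^T\lambda_k\|$. The entries of $D_k$ are now at least $1$, so all our steps are admissible. Step 1 of the algorithm has no effect, because $\bar g_k\ne0$.

For each $\lambda$, the value $\psi_k(\lambda)$ either equals $\|g_k-A_k^T\lambda\|^2$ or exceeds $\|g_k\|^2$. The first alternative holds at the least-squares multiplier, which is therefore the unique minimizer of $\psi_k$. So we have constructed a run of ALAS.

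LICQ can fail at a feasible point only if $-T/\varrho$ is a critical value or a fixed point of $h$. We avoid these finitely many values of $T$.

Property (a) has been checked. The accumulation points are the images of the nodes, and $F(Z_0)\ne F(Z_1)$, which gives (b). The residual in (c) equals $(\varphi/\varrho)\|\nabla F-\mu\nabla H\|_\infty$. The last norm is bounded away from zero along the run, and $\varphi=4R^2\sigma_0/t_0^2$. So (c) holds for small $t_0$. □

COROLLARY 5.3. *Fix $\theta_2$, $\eta$ and $\bar\beta$. The following statements are equivalent.*

(i) $\theta_2(1-\eta\bar\beta)\le1$.

(ii) *For all values of the other parameters, and every problem satisfying LICQ at all feasible points, every accumulation point of every run satisfying AS.1–AS.3 is face-stationary.*

*The equivalence persists if (ii) is restricted to polynomial problems with $n=2$ and $m=1$, and to exact Hessians.*

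*Proof.* Theorem 4.3 shows that (i) implies (ii). If (i) fails, choose $\eta_1$ close enough to $\eta$, and $\sigma_0$ large enough, for (5.1) to hold. Theorem 5.2 then contradicts (ii). □

REMARK 5.4. *The experiments in [13] use $\theta_2=10$, $\eta=10^{-8}$, $\eta_1=0.1$ and $\delta=\sigma_0=10$. These values satisfy (5.1) with $\bar\beta=1$. The stopping test [13, (5.3)] requires the residual in Theorem 5.2(c) to be below $10^{-5}$, so it is never met in our example. With this $\eta$ and exact solutions, (4.4) would require $\theta_2\le(1-10^{-8})^{-1}$. Since $\eta<1/2$, no factor $\theta_2\ge2$ ever satisfies (4.4).*

## 6. Conclusion.

For bounded runs of ALAS with divergent penalty parameters and vanishing constraint violations, no choice of parameters makes every accumulation point a KKT point, even under LICQ. Under LICQ, face-stationarity of all accumulation points is guaranteed, regardless of the other parameters, exactly when $\theta_2(1-\eta\bar\beta)\le1$. Discarding the step whenever the penalty test holds gives that guarantee for every penalty factor.

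Both examples are statements in exact arithmetic. The cycle of Section 5 attracts an open set of starting points, but we do not claim that it survives perturbations of the problem data.
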